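\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corol}[thm]{Corollary}
\newtheorem{fact}[thm]{Fact}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\law}{\mathrm{law}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cube}{\{0,1\}^d}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1:}}

\title{The Optimal Query Exponent of\\ Low-Redundancy Near Neighbor Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A similarity search index spread over $M$ machines should load them evenly, avoid duplicating the data, and answer a query by calling few of them. On typical data, hashing needs about $M^{\rho}$ calls, where $\rho=(2c^2-1)/c^4$ and $c$ is the approximation factor in Euclidean space. Matching lower bounds were known only for restricted kinds of index. We prove that the exponent $\rho$ is optimal for every index of low redundancy, however it encodes the data and however adaptively it is searched. Redundancy here is the information that the machines share with each other, plus the information that the front end has about the data. If $n$ points in dimension $d\gg\log n$ are held by $M$ balanced machines, replies have $\mathrm{poly}(d)$ bits, and the redundancy is below $n/(M^{\rho}\,\mathrm{poly}(d))$ bits, then a query needs $(M/\mathrm{poly}(d))^{\rho-\epsilon}$ calls.

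The same theorem gives a polynomial cell-probe lower bound for succinct approximate near neighbor search, and we match it on worst-case data. Let the dimension and the cell size be a small power of $n$. If a set of $n$ binary points is stored losslessly, with $n^{1-\rho}$ bits allowed beyond the information-theoretic minimum, then the optimal number of probes is $n^{\rho\pm\epsilon}$. Some limit on the redundancy is necessary, since smaller exponents are known in space $n^{1+o(1)}$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Large collections of feature vectors are usually divided among many machines. A front end receives each query, decides which machines to call, and combines their replies. Every call uses the network and occupies a machine, so the number of calls largely determines how well the system scales.

Bahmani, Goel and Shinde \cite{BGS} asked how small this number can be when the load is balanced and the data is not replicated many times. Their Layered LSH scheme makes $O(\sqrt{\log n})$ calls per query. Its balance guarantee is that two distant points go to different machines with constant probability. This still allows one machine to hold a constant fraction of the data. It leaves open what the network cost is when each of $M$ machines holds only about a $1/M$ fraction.

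The difficulty is that an index can do much more than hash. It can store compressed or coded combinations of points, and a query can move from machine to machine, using each reply to choose the next call. Such freedom is known to help. Function inversion beats the best possible hashing exponent in near-linear space \cite{McC}, and coding has recently been shown to beat routing in undirected networks \cite{ZLL}.

In this paper we show that this freedom does not improve the exponent as long as the index has low redundancy and the replies are short. The rest of this section gives the background, outlines the proof, and states the results.

\subsection{Background}
\label{sec:background}

\head{Similarity Search} In the $(c,r)$-NN problem, a query that lies within distance $r$ of one of $n$ data points must be answered with a data point within distance $cr$. We work in Euclidean space and write
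\[
\rho=\rho(c)=\frac{2c^2-1}{c^4}=1-\Big(1-\frac1{c^2}\Big)^2 .
\]

\head{Hashing in Near-Linear Space} Locality Sensitive Hashing (LSH) \cite{IM} keeps polynomially many copies of the data. Entropy LSH \cite{Pan}, on which Layered LSH is built, keeps few copies and looks up many buckets in each. This line of work led to the data structure of Andoni, Laarhoven, Razenshteyn and Waingarten \cite{ALRW}, with space $n^{1+o(1)}$ and query time $n^{\rho+o(1)}$.

\head{Lower Bounds} The exponent $\rho$ is optimal for near-linear-space ``list-of-points'' structures, in which the possible contents of each list, and the lists scanned by each query, are fixed in advance \cite{ALRW}. Much less is known in the cell-probe model, which allows arbitrary encodings and adaptive queries. There the lower bounds for randomized $(c,r)$-NN are at most logarithmic. Panigrahy, Talwar and Wieder \cite{PTW} conjectured a polynomial bound in near-linear space. The exponent in such a bound cannot be $\rho$, because McCauley \cite{McC} achieves a strictly smaller one in space $n^{1+o(1)}$.

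\head{Redundancy} We measure redundancy on a random data set. It is the sum of the entropies of the machines minus their joint entropy, plus the information that the front end has about the data (Definition~\ref{def:red}). Local indexes do not count, whatever their size. A table that places points by a fixed hash function, as Layered LSH does, has redundancy $O(\log n)$. A placement rule learned from the data adds at most twice its description length. Any lossless encoding that uses $R$ bits more than the minimum has redundancy at most $R+1$.

\subsection{Overview of Our Proof}
\label{sec:overview}

We show that a scheme making few calls cannot tell a noisy copy of a data point from a fresh random query. There are three steps.

First, we publish the contents of all machines called by a random sample of queries. Every other machine is then called by only a small fraction of all queries. By hypercontractivity, $k$ independent noisy copies of a random point are unlikely to have an unpublished machine in common.

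Second, we make the machines look independent. Whenever a short experiment distinguishes the true contents from independent ones, we publish its transcript. Each such step lowers the redundancy, so the process ends before much has been revealed about a typical data point.

Third, we show that independent machines cannot recognize a point whose noisy copies have no machine in common. The fraction of these copies that is accepted deviates from its mean with probability far below $2^{-d}$. Conditioning on the point being in the data set supplies only $d$ bits of information, which is too little to cause such a deviation. This step needs a tail bound for adaptive decision trees with two properties. It must lose only a logarithm of the depth, since the depth is polynomial here. It must also use only $k$-wise overlaps for a large constant $k$, since pairwise overlaps give just half of the exponent.

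\subsection{Our Results}
\label{sec:results}

Fix $c>1$ and $\epsilon>0$. The points lie in $\cube$, where $d$ is at least a large constant times $\log n$, and the radius $r$ is given by \eqref{eq:r}. The degree of each $\mathrm{poly}(d)$ factor depends on $c$ and $\epsilon$.

\begin{enumerate}
\item Consider any scheme with $w$ bits per machine, redundancy $\Delta$, and $C$ bits of replies per query. If $(\Delta+1)C\le n/\mathrm{poly}(d)$, then it needs $(n/(w\,\mathrm{poly}(d)))^{\rho-\epsilon}$ calls (Theorem~\ref{thm:main}). This holds for the decision problem, with constant two-sided error, even if the scheme works only on most data sets.

\item For $M$ balanced machines with replies of $\mathrm{poly}(d)$ bits each and redundancy below $n/(M^\rho\,\mathrm{poly}(d))$, the bound is $(M/\mathrm{poly}(d))^{\rho-\epsilon}$ calls (Corollary~\ref{cor:dist}). It is informative once $M$ exceeds a polynomial in $d$. A one-round hashing scheme attains the exponent $\rho$ on most data sets (Theorem~\ref{thm:upper1}).

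\item A cell-probe data structure with $w$-bit cells that stores the data set losslessly, in $R$ bits more than the minimum, needs
\[
\min\Big\{\Big(\frac{n}{w\,\mathrm{poly}(d)}\Big)^{\rho-\epsilon},\ \frac{n}{(R+2)\,w\,\mathrm{poly}(d)}\Big\}
\]
probes (Corollary~\ref{cor:cell}). To our knowledge, this is the first polynomial cell-probe lower bound for randomized, constant-factor approximate near neighbor search at any redundancy.

\item Let $d=w=\lceil n^\delta\rceil$ for a small constant $\delta$, and let $d^2\le R\le n^{1-\rho}$. Then the worst-case cell-probe complexity of such data structures, with public random bits, is $n^{\rho\pm\epsilon}$ (Corollary~\ref{cor:exact}).
\end{enumerate}

Section~\ref{sec:prelim} defines the model. Section~\ref{sec:lower} proves the lower bound and Section~\ref{sec:upper} the upper bounds. We discuss related work in Section~\ref{sec:rel} and conclude in Section~\ref{sec:conc}.

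\section{Preliminaries}
\label{sec:prelim}

We now define the problem and the model precisely, and collect the published results that we use. We write $\log$ for the logarithm to base $2$.

\head{Similarity Search} A data set is a multiset of $n$ points of $\cube$, and queries also lie in $\cube$. Squared Euclidean distance is then Hamming distance. We fix the radius $r$ by
\begin{equation}\label{eq:r}
(cr)^2=\frac d2-\sqrt{d\ln n}.
\end{equation}
In the decision version of $(c,r)$-NN, a query must be accepted if some data point is within distance $r$, and rejected if none is within distance $cr$. A scheme is \emph{correct on a data set} if it answers each query correctly with probability at least $2/3$. A \emph{random data set} $X=(X_1,\dots,X_n)$ consists of independent uniform points.

\head{Distributed Schemes} We place no restriction on what the machines store or compute.

\begin{defn}\label{def:scheme}
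A \emph{scheme} maps a data set, possibly at random, to a public value $Z$ and machine contents $Y=(Y_1,\dots,Y_M)$, where $Y_j\in\{0,1\}^w$. The value $Z$ is known to the front end and to all machines, and includes any random bits used at query time. Given a query $q$, the front end repeatedly chooses a machine $j$ and a request, as a function of $q$, $Z$ and the earlier replies. The machine replies with one bit determined by the request, $Z$ and $Y_j$. Finally, the front end accepts or rejects. The scheme has \emph{capacity} $w$, makes $t$ \emph{calls} and receives $C$ \emph{bits} if every execution contacts at most $t$ distinct machines and receives at most $C$ replies. We assume $w,t,C\ge1$.
\end{defn}

A longer reply is a sequence of one-bit replies, and requests may have any length. Messages between machines can be relayed through the front end, in which case they count toward $C$. We extend the query procedure to all contents $y\in(\{0,1\}^w)^M$, valid or not, and let it reject rather than exceed $t$ or $C$. A cell-probe data structure is the special case in which each machine is a cell, $Z$ consists of public random bits, and $C=tw$.

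\begin{defn}\label{def:red}
The \emph{redundancy} of a scheme, measured in bits on a random data set, is
\[
\Delta=I(X;Z)+\sum_{j=1}^M H(Y_j\mid Z)-H(Y\mid Z).
\]
\end{defn}

For every random vector $Y$ and every product measure $\nu=\nu_1\times\dots\times\nu_M$ we have
\begin{equation}\label{eq:tc}
\sum_j H(Y_j)-H(Y)\le\KL(\law(Y)\,\|\,\nu),
\end{equation}
because the difference between the two sides is $\sum_j\KL(\law(Y_j)\,\|\,\nu_j)$. Equality holds when the $\nu_j$ are the marginals of $Y$.

The next lemma gives the two main examples of low redundancy. Let $\OPT=\log\binom{2^d}{n}$.

\begin{lemma}\label{lem:examples}
\emph{(a)} Suppose that $Z$ consists of public random bits and at most $z$ further bits, that $Z$ determines $M$ disjoint regions of $\cube$, and that $Y_j$ is a function of $Z$ and the data points in region $j$. Then $\Delta\le 2z+\log(e\sqrt n)$.

\emph{(b)} Suppose that $Z$ consists of public random bits, that $Mw\le\OPT+R$, and that every set of $n$ distinct points can be recovered from $(Z,Y)$. If $n^3d\le2^d$, then $\Delta\le R+1$.
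\end{lemma}
\begin{proof}
(a) Let $N$ be the vector of multiplicities of the points of $\cube$ in $X$. Let $P$ be the law of $2^d$ independent Poisson variables of mean $n2^{-d}$. Then $\law(N)$ is $P$ conditioned on the total being $n$, an event of probability at least $1/(e\sqrt n)$. Hence
\[
\E\,\KL(\law(N\mid Z)\,\|\,P)=I(N;Z)+\KL(\law(N)\,\|\,P)\le z+\log(e\sqrt n).
\]
For fixed $Z$, the map $N\mapsto Y$ sends $P$ to a product measure. The claim follows from data processing, \eqref{eq:tc} and $I(X;Z)\le z$.

(b) The data points are distinct with probability at least $1-n^22^{-d}$. Conditioned on this, they form a uniformly random set. So $H(Y\mid Z)\ge(1-n^22^{-d})\OPT\ge\OPT-1$, while $\sum_jH(Y_j\mid Z)\le Mw$ and $I(X;Z)=0$.
\end{proof}

\head{Known Results} An \emph{$\alpha$-noisy copy} of $x\in\cube$ is obtained by flipping each bit independently with probability $(1-\alpha)/2$. The only geometric input to the lower bound is hypercontractivity, applied to the indicator of a set \cite{OD}.

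\begin{fact}\label{fact:hyper}
Let $0<\alpha<1$ and $k\ge2$. Let $x$ be uniform and let $q$ be an $\alpha$-noisy copy of $x$. For every $B\subseteq\cube$,
\[
\E_x\big[\Pr(q\in B\mid x)^k\big]\le\Pr(q\in B)^{k/(1+\alpha^2(k-1))}.
\]
\end{fact}

The next two results are used only for the upper bound in Theorem~\ref{thm:upper2}. In the first, we follow the usual convention that numbers are held in words of polylogarithmic length.

\begin{thm}[\cite{ALRW}]\label{thm:alrw}
For every $c>1$ and every radius, Euclidean near neighbor search with approximation factor $c$ on $n$ points of $\mathbb R^d$ can be solved, with success probability $0.9$, in space $n^{1+o(1)}+O(dn)$ and query time $n^{\rho(c)+o(1)}+dn^{o(1)}$.
\end{thm}

\begin{fact}[\cite{Pat}]\label{fact:rank}
In the cell-probe model with $d$-bit cells, an $n$-element subset of an ordered universe of size $2^d$ can be stored in $\log\binom{2^d}{n}+O(d)$ bits so that rank and select queries take $O(d)$ probes.
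\end{fact}

This is P\u{a}tra\c{s}cu's encoding of augmented trees, applied to the binary tree of subtree counts. Its look-up tables do not depend on the set, so they are free in the cell-probe model.

\section{The Lower Bound}
\label{sec:lower}

In this section we develop two tools and then combine them. Information is now measured in nats; an upper bound in bits is also an upper bound in nats.

\subsection{Decoupling the Machines}

Let $W$ be a random variable that determines $Z$. We think of $W$ as everything published so far. Let $\nu_W$ be the product of the conditional laws of $Y_1,\dots,Y_M$ given $W$, and let
\[
D(W)=\sum_jH(Y_j\mid W)-H(Y\mid W)=\E\,\KL(\law(Y\mid W)\,\|\,\nu_W)\ge0.
\]

A \emph{test} consists of a random input $\Xi$ and a procedure that, knowing $(W,\Xi)$, adaptively asks single machines for bits, as in Definition~\ref{def:scheme}. Let $\Pi$ be its transcript. In the \emph{real experiment}, the procedure runs on $Y$. In the \emph{product experiment}, $(W,\Xi)$ has the same law, but the procedure runs on fresh contents drawn from $\nu_W$. The \emph{gap} of the test is the divergence $\KL(\text{real}\,\|\,\text{product})$ between the two laws of $(W,\Xi,\Pi)$.

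\begin{lemma}\label{lem:decouple}
A test with gap $K$ satisfies $D(W,\Xi,\Pi)\le D(W)+I(\Xi;Y\mid W)-K$.
\end{lemma}
\begin{proof}
Given $(W,\Xi)$, the transcript is a function of the contents. So the chain rule gives
\begin{align*}
D(W)+I(\Xi;Y\mid W)&=\E\,\KL\big(\law(Y\mid W,\Xi)\,\|\,\nu_W\big)\\
&=K+\E\,\KL\big(\law(Y\mid W,\Xi,\Pi)\,\|\,\nu_W(\cdot\mid\Pi)\big).
\end{align*}
Each reply depends on a single machine, so the contents that produce a given transcript form a product set. Hence $\nu_W(\cdot\mid\Pi)$ is a product measure. By \eqref{eq:tc}, the last term is at least $D(W,\Xi,\Pi)$.
\end{proof}

\subsection{A Tail Bound for Decision Trees}

Let $\nu$ be a product measure with $M$ coordinates, each taking finitely many values. A decision tree reads coordinates of $y\sim\nu$ adaptively, each at most once. For a function $h\ge0$, let $\Ent(h)=\E[h\ln h]-\E h\ln\E h$. This functional is positively homogeneous, and it is subadditive by the log-sum inequality.

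\begin{lemma}\label{lem:level1}
Let $T$ be a decision tree and let $h\ge0$ be a function of the leaf it reaches. Let $h_j(b)=\E[h\cdot\one\{T\text{ reads }j\}\mid y_j=b]$. Then $\sum_j\Ent(h_j)\le\Ent(h)$.
\end{lemma}
\begin{proof}
Consider an internal node $v$ that reads coordinate $j$. Let $p_v$ be the probability of reaching $v$, and let $\phi_v(b)=\E[h\mid v\text{ is reached},\ y_j=b]$. Telescoping down the tree gives $\Ent(h)=\sum_vp_v\Ent(\phi_v)$. Reaching $v$ is independent of $y_j$, so $h_j=\sum p_v\phi_v$, summed over the nodes that read $j$. Subadditivity finishes the proof.
\end{proof}

We say that several trees \emph{collide} on $y$ if some coordinate is read by all of them.

\begin{lemma}\label{lem:tail}
Let $T$ be a random decision tree of depth at most $t$ that accepts or rejects, and let $g(y)=\Pr_T[T\text{ accepts }y]$. Let $k\ge2$ be an integer and let $0<\eta\le\gamma<1$. Suppose that $k$ independent copies of $T$ collide on an independent $y\sim\nu$ with probability at most $\eta$. Put
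\[
\lambda=\gamma/\eta,\qquad\tau=\lambda^{-1/(k-1)},\qquad V=4\tau(1+\ln\lambda)\big(1+\ln(t/\gamma)\big).
\]
Then $\nu\{y:g(y)\ge\E_\nu g+4\gamma\}\le\exp(-\gamma^2/V)$.
\end{lemma}
\begin{proof}
We define a potential that bounds $g$ from above, and show that it moves slowly as the coordinates are revealed in random order. We may assume that every value of every coordinate has positive probability.

\emph{The potential.} A \emph{weighting} $\omega$ assigns a number in $[0,1]$ to each leaf of each tree, with $0$ on accepting leaves. Write $\omega_T(y)$ for the weight of the leaf that $T$ reaches on $y$. For a partial assignment $\sigma$, let $\E_\sigma$ denote expectation over $y\sim\nu$ conditioned on $\sigma$, and over independent trees $T,T_1,\dots,T_k$. Define
\[
\psi=\lambda\,\one\{T_1,\dots,T_k\text{ collide on }y\}\prod_{i=1}^k\omega_{T_i}(y),\qquad
J(\omega,\sigma)=1-\E_\sigma\,\omega_T(y)+\E_\sigma\,\psi,
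\]
and let $\Phi(\sigma)=\min_\omega J(\omega,\sigma)$. Putting weight $1$ on all rejecting leaves gives the first inequality below. The second holds because accepting leaves have weight $0$:
\begin{equation}\label{eq:ends}
\Phi(\emptyset)\le\E_\nu g+\gamma,\qquad\Phi(\sigma)\ge\E_\sigma\, g(y).
\end{equation}

\emph{One step.} Fix $\sigma$ and a minimizing weighting $\omega$. Comparison with the zero weighting shows that $\E_\sigma\psi\le1$. For an unassigned coordinate $j$ and a value $b$, let
\begin{align*}
u_j(b)&=\E_\sigma\big[\omega_T(y)\,\one\{T\text{ reads }j\}\mid y_j=b\big],\\
v_j(b)&=\E_\sigma\big[\psi\,\one\{\text{some }T_i\text{ reads }j\}\mid y_j=b\big].
\end{align*}
Suppose we set to zero the weight of every leaf whose path reads the value $b$ at coordinate $j$. This changes $J$ by $\nu_j(b)(u_j(b)-v_j(b))$, so minimality gives $v_j(b)\le u_j(b)$. On the other hand, $k$ trees that all read $j$ collide. Since the trees are independent given $y$, Jensen's inequality gives $v_j(b)\ge\lambda u_j(b)^k$. Together these imply
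\begin{equation}\label{eq:small}
0\le v_j(b)\le u_j(b)\le\tau .
\end{equation}

The quantities $\omega_T(y)\one\{T\text{ does not read }j\}$ and $\psi\,\one\{\text{no }T_i\text{ reads }j\}$ do not depend on $y_j$. Keeping the weighting $\omega$ after $y_j=b$ is revealed therefore shows that
\[
\Phi(\sigma,y_j=b)-\Phi(\sigma)\le F_j(b),\qquad\text{where } F_j=(v_j-u_j)-\E_{\nu_j}(v_j-u_j).
\]
The function $F_j$ has mean zero under $\nu_j$, and $|F_j|\le\tau$ by \eqref{eq:small}.

Next we bound its variance. The second derivative of $s\ln s$ is at least $1/\tau$ on $(0,\tau]$. So every function $h$ with values in $[0,\tau]$ satisfies $\Var(h)\le2\tau\Ent(h)$, and hence
\[
\Var(F_j)\le4\tau\big(\Ent(u_j)+\Ent(v_j)\big).
\]
Apply Lemma~\ref{lem:level1} to each tree with $h=\omega_T$, and average over $T$ using subadditivity. As $0\le h\le1$, we have $\Ent(h)\le1/e$, so $\sum_j\Ent(u_j)\le1/e$. Likewise, apply the lemma to the tree that runs $T_1,\dots,T_k$ in turn without rereading coordinates, with $h=\psi$. As $0\le h\le\lambda$, we have $\Ent(h)\le\E h\cdot\ln\lambda+1/e$. Averaging and using $\E_\sigma\psi\le1$ gives $\sum_j\Ent(v_j)\le\ln\lambda+1/e$. Thus
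\begin{equation}\label{eq:var}
\sum_j\Var(F_j)\le4\tau(1+\ln\lambda).
\end{equation}

\emph{Revealing the coordinates.} Let $\mathcal B=\{y:g(y)\ge\E_\nu g+4\gamma\}$, which we may assume is nonempty. Let $\mu$ be $\nu$ conditioned on $\mathcal B$. Draw $y\sim\mu$, and reveal its coordinates in an independent uniformly random order until $N_0=\lfloor\gamma M/t\rfloor$ of them remain. Let $\sigma^*$ be the final partial assignment.

Put $\xi=\gamma/V$, so that $\xi\tau\le1$. Suppose coordinate $j$ is revealed next, and let $\mu_j$ be its law under $\mu$ given the current $\sigma$. The variational formula for relative entropy, with $e^s\le1+s+s^2$ for $|s|\le1$, gives
\[
\E_{\mu_j}F_j\le\frac{\KL(\mu_j\|\nu_j)+\ln\E_{\nu_j}e^{\xi F_j}}{\xi}\le\frac{\KL(\mu_j\|\nu_j)}{\xi}+\xi\Var(F_j).
\]
By the chain rule, the expected divergences of all steps sum to at most $\KL(\mu\|\nu)=\ln(1/\nu(\mathcal B))$. When $N$ coordinates remain, $j$ is uniform among them, so by \eqref{eq:var} the expected variance is at most $4\tau(1+\ln\lambda)/N$. Since $\sum_{N_0<N\le M}1/N\le1+\ln(t/\gamma)$, we obtain
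\begin{equation}\label{eq:drift}
\E\,\Phi(\sigma^*)-\Phi(\emptyset)\le\frac V\gamma\ln\frac1{\nu(\mathcal B)}+\gamma .
\end{equation}

For fixed $T$ and $y$, the path of $T$ on $y$ meets an unrevealed coordinate with probability at most $tN_0/M\le\gamma$. If it meets none and accepts, then $T$ accepts every extension of $\sigma^*$. By \eqref{eq:ends}, it follows that $\E\,\Phi(\sigma^*)\ge\E_\mu g-\gamma\ge\E_\nu g+3\gamma$. So the left side of \eqref{eq:drift} is at least $2\gamma$, which gives $\ln(1/\nu(\mathcal B))\ge\gamma^2/V$.
\end{proof}

\subsection{Analysis}
\label{sec:analysis}

We first prove a bound for any distribution of near pairs that satisfies an expansion condition (Theorem~\ref{thm:general}). We then specialize it to Euclidean search (Theorem~\ref{thm:main}), and read off the distributed and cell-probe forms (Corollaries~\ref{cor:dist} and~\ref{cor:cell}).

\begin{defn}\label{def:expand}
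A random pair $(x,q)\in\cube\times\cube$ is \emph{$(k,a)$-expanding} if
\[
\E_x\big[\Pr(q\in B\mid x)^k\big]\le\Pr(q\in B)^a\qquad\text{for all }B\subseteq\cube .
\]
A \emph{query near} a point $x_0$ is a sample from the law of $q$ given $x=x_0$. The associated data set consists of $n$ independent copies $X_1,\dots,X_n$ of $x$, and redundancy is measured on this data set. A \emph{planted query} is a query near $X_1$. A \emph{fresh query} is a copy of $q$ independent of everything else.
\end{defn}

\begin{thm}\label{thm:general}
For every integer $k\ge2$ and every $1<a\le k$ there is a constant $A$ such that the following holds for all sufficiently large $d$ and all $n\le2^d$. Let $(x,q)$ be $(k,a)$-expanding. Suppose that a scheme accepts a planted query with probability $p_1$ and a fresh query with probability $p_0\le p_1-1/d$. If $(\Delta+1)C\le n/d^A$, then
\[
t\ge\Big(\frac n{w\,d^A}\Big)^{1-1/a}.
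\]
\end{thm}
\begin{proof}
Choose $A\ge16k+14$ with $(A-3)(a-1)\ge8k+3$. Set
\[
\gamma=\frac1{20d},\qquad\eta=\gamma d^{-8k},\qquad\theta=(\gamma\eta)^2,\qquad L=d^7,\qquad m=\frac n{wd^A}.
\]
Suppose for contradiction that $t<m^{1-1/a}$. In particular, $1\le t<m\le2^d$.

\emph{Step 1: publishing the popular machines.} Let $s=\lfloor n/(d^3tw)\rfloor$, so that $s\ge md^{A-3}/(2t)$. Our first test draws $s$ independent fresh queries, runs them, and asks every machine they call for its whole content. Let $U$ be the set of these machines. Let $W$ consist of $Z$, the sampled queries, and the transcript, which has at most $stw\le n/d^3$ bits. By Lemma~\ref{lem:decouple}, $D(W)\le D(Z)\le\Delta$.

Say that $k$ queries \emph{collide} if some machine outside $U$ is called by all of them. Given $(Z,Y)$, let $\beta_j$ be the probability that a fresh query calls machine $j$. Then $\sum_j\beta_j\le t$, and $j\notin U$ with probability $(1-\beta_j)^s$. Draw an independent copy of $x$ and $k$ independent queries near it. Applying the expansion condition to the set of queries that call $j$, we see that the $k$ queries collide with probability at most
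\begin{equation}\label{eq:collide}
\E\sum_j(1-\beta_j)^s\beta_j^a\le t\Big(\frac ks\Big)^{a-1}\le\frac{t^a}{m^{a-1}}\big(2kd^{3-A}\big)^{a-1}\le\gamma\eta .
\end{equation}
The first inequality uses $\max_{\beta\ge0}\beta^{a-1}e^{-s\beta}\le(k/s)^{a-1}$. The last uses $t^a<m^{a-1}$ and the choice of $A$.

\emph{Step 2: decoupling.} Let $i$ be the number of data points published so far, initially $0$. Consider two tests.
\begin{itemize}
\item The \emph{null test} takes as input an independent copy of $x$ and $k$ independent queries near it. It runs these queries. Here $I(\Xi;Y\mid W)=0$.
\item The \emph{planted test} takes as input $X_{i+1}$ and $L$ independent queries near it. It runs these queries. Here $I(\Xi;Y\mid W)\le H(X_{i+1})\le d$.
\end{itemize}
In both tests the queries are run by the original scheme, which uses only the part $Z$ of $W$.

If the null test has gap greater than $\theta$, append its input and transcript to $W$. Otherwise, if the planted test has gap greater than $2d$, append its input and transcript to $W$ and increase $i$ by one. Repeat, with new randomness each time, until neither case applies. The gaps are numbers determined by the joint distribution, so the sequence of tests is not random.

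By Lemma~\ref{lem:decouple}, every round lowers $D(W)$ by at least $\theta$. So there are at most $\Delta/\theta\le n/2$ rounds, and we never run out of data points. From now on, $W$ and $i$ have their final values. Thus the null test has gap at most $\theta$, and the planted test has gap at most $2d$.

We claim that $W$ says little about $X_{i+1}$. It is determined by $Z$, the points $X_1,\dots,X_i$, independent randomness, and transcripts of total length at most $n/d^3+(\Delta/\theta)LC$. Since $L/\theta=O(d^{16k+11})$, we get
\[
I(X_{i+1},\dots,X_n;W)\le I(X;Z)+\frac n{d^3}+\frac{\Delta LC}\theta=O\Big(\frac n{d^3}\Big).
\]
The points $X_{i+1},\dots,X_n$ are independent, and they play symmetric roles because the scheme sees only a multiset. Hence $I(X_{i+1};W)=O(d^{-3})\le\gamma^2$. By Pinsker's inequality,
\begin{equation}\label{eq:tv}
(W,X_{i+1})\text{ and }(W,x)\text{ are within total variation distance }\gamma,
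\end{equation}
where $x$ is independent of $W$.

\emph{Step 3: the planted test has a large gap.} For a point $x_0$, draw contents from $\nu_W$ and run independent queries near $x_0$ on them. Let $f(W,x_0)$ be the probability that one such query is accepted. Let $\chi(W,x_0)$ be the probability that $k$ such queries collide.

By Pinsker's inequality, the two experiments of the null test are within total variation distance $\gamma\eta$. Acceptance and collision are both determined by $(W,\Xi,\Pi)$. With \eqref{eq:collide}, this gives $\E f(W,x)\le p_0+\gamma$ and $\E\chi(W,x)\le2\gamma\eta$. By Markov's inequality and \eqref{eq:tv},
\begin{equation}\label{eq:transfer}
\E f(W,X_{i+1})\le p_0+2\gamma,\qquad\Pr[\chi(W,X_{i+1})>\eta]\le3\gamma .
\end{equation}

Let $G$ be the fraction of the $L$ queries of the planted test that are accepted. Consider the event
\[
\mathcal E=\big\{\chi(W,X_{i+1})\le\eta\ \text{ and }\ G\ge f(W,X_{i+1})+5\gamma\big\}.
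\]
We always have $G\le f+5\gamma+\one\{\chi>\eta\}+\one_{\mathcal E}$. In the real experiment $\E G=p_1$, so \eqref{eq:transfer} gives
\[
\Pr\nolimits_{\rm real}[\mathcal E]\ge p_1-p_0-10\gamma\ge\frac1{2d}.
\]

For the product experiment, fix $W$ and $X_{i+1}$ with $\chi\le\eta$. Under $\nu_W$, the machines in $U$ have constant contents. A random query near $X_{i+1}$ therefore defines a random decision tree of depth at most $t$ on the other machines, which reads a machine's content when the machine is first called. Apply Lemma~\ref{lem:tail} with $\lambda=d^{8k}$. Since $\tau\le d^{-8}$ and $t\le2^d$, we have $V=O(d^{-7}\ln d)$, and so $\gamma^2/V\ge d^4$. Thus $g(y)<f+4\gamma$ except with probability $e^{-d^4}$. Given such contents $y$, Hoeffding's inequality shows that $G\ge f+5\gamma$ with probability at most $e^{-2\gamma^2L}\le e^{-d^4}$. Hence $\Pr_{\rm product}[\mathcal E]\le2e^{-d^4}$.

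By data processing, the gap of the planted test is at least
\[
\Pr\nolimits_{\rm real}[\mathcal E]\,\ln\frac1{\Pr_{\rm product}[\mathcal E]}-\ln2\ \ge\ \frac{d^4-\ln2}{2d}-\ln2\ >\ 2d .
\]
This contradicts Step 2.
\end{proof}

\begin{thm}\label{thm:main}
For every $c>1$ and $0<\epsilon<\rho$ there is a constant $A$ such that the following holds for all sufficiently large $n$ and all $d\ge A\ln n$. Suppose that a scheme for the decision version of $(c,r)$-NN is correct on a random data set with probability at least $0.99$. If $(\Delta+1)C\le n/d^A$, then
\[
t\ge\Big(\frac n{w\,d^A}\Big)^{\rho-\epsilon}.
\]
\end{thm}
\begin{proof}
Choose $\alpha$ slightly above $1-1/c^2$ and $k$ large, so that $(1-\alpha^2)(1-1/k)\ge\rho-\epsilon$. Let $x$ be uniform and let $q$ be an $\alpha$-noisy copy of it. By Fact~\ref{fact:hyper}, this pair is $(k,a)$-expanding with $1-1/a=(1-\alpha^2)(1-1/k)$.

The squared distance from a planted query to $X_1$ has mean $(1-\alpha)d/2$. For large $A$, this is smaller than $r^2$ by $\Omega(d)$, so the query is within distance $r$ of $X_1$ with probability $1-o(1)$. By \eqref{eq:r} and Hoeffding's inequality, a fresh query is within distance $cr$ of some data point with probability at most $1/n$. Hence $p_1\ge0.65$ and $p_0\le0.35$, and Theorem~\ref{thm:general} applies. Its bound implies ours when $n\ge wd^A$, and otherwise ours follows from $t\ge1$.
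\end{proof}

\begin{corol}\label{cor:dist}
Let $c,\epsilon,A,n,d$ and the correctness requirement be as in Theorem~\ref{thm:main}. Suppose that each of the $M$ machines holds at most $d^2n/M$ bits and returns at most $b$ bits per query. If $\Delta+1\le n/(bM^\rho d^A)$, then $t\ge(M/d^{A+2})^{\rho-\epsilon}$.
\end{corol}
\begin{proof}
Either $t\ge M^\rho$, or $C\le bM^\rho$ and Theorem~\ref{thm:main} applies.
\end{proof}

\begin{corol}\label{cor:cell}
Let $c,\epsilon,A,n,d$ be as in Theorem~\ref{thm:main}. Suppose that a cell-probe data structure with $w$-bit cells and public random bits stores every $n$-point subset of $\cube$ losslessly in $\OPT+R$ bits, and is correct on every such set. Then its number of probes satisfies
\[
t\ge\min\Big\{\Big(\frac n{w\,d^A}\Big)^{\rho-\epsilon},\ \frac n{(R+2)\,w\,d^A}\Big\}.
\]
\end{corol}
\begin{proof}
Extend the data structure arbitrarily to data sets with repeated points. By Lemma~\ref{lem:examples}(b), $\Delta\le R+1$. If $t$ is below the second term, then Theorem~\ref{thm:main} applies with $C=tw$.
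\end{proof}

\begin{rem}
Theorem~\ref{thm:general} needs an advantage of only $1/d$. So the bound of Theorem~\ref{thm:main} also covers a scheme made of up to $d/2$ separately searched tables, which accepts when any table does, provided that each table satisfies $(\Delta+1)C\le n/d^A$ and has no false positives. Indeed, some table then accepts a planted query with probability at least $1.3/d$ and a fresh one with probability at most $1/n$. In particular, when $d$ and the replies are polylogarithmic, such a scheme can make $O(\sqrt{\log n})$ calls only if its capacity is $n/\mathrm{polylog}(n)$. This is consistent with \cite{BGS}, where balance is a statement about pairs of points.
\end{rem}

\begin{rem}
With redundancy $O(n\log n)$, no calls are needed. The front end can keep the same $O(\log n)$ randomly chosen coordinates of every data point, and decide the query from them. So when $M$, $d$ and $b$ are $n^{o(1)}$, the redundancy allowed in Corollary~\ref{cor:dist} is the largest possible up to a factor $n^{o(1)}$.
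\end{rem}

\section{Matching Upper Bounds}
\label{sec:upper}

In this section we show that the exponent $\rho$ cannot be raised. Both constructions use Gaussian filters with different thresholds for data and queries, as in \cite{BDGL,ALRW}. We include their short analysis, and then account for the redundancy.

\subsection{The Partition}

Map $x\in\cube$ to the unit vector $\hat x=(2x-\mathbf 1)/\sqrt d$, and call $\langle\hat x,\hat y\rangle=1-2\|x-y\|^2/d$ the \emph{correlation} of $x$ and $y$. Let $\alpha=1-1/c^2$. Points within distance $r$ have correlation at least $\alpha$.

For an integer $m$, define $\zeta$ by $\Pr[\mathcal N(0,1)\ge\zeta]=1/m$, so that $\zeta^2=(2-o(1))\ln m$. Let $g_1,\dots,g_{5m}$ be public, independent, standard Gaussian vectors. The bucket $h(x)$ of a point is the least $j$ with $\langle g_j,\hat x\rangle\ge\zeta$, or $0$ if there is none. The list of a query is $\Lambda(q)=\{j\ge1:\langle g_j,\hat q\rangle\ge\alpha\zeta-3\}$.

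\begin{lemma}\label{lem:caps}
Fix $0<\beta<1$. As $m\to\infty$:
\begin{enumerate}
\item[(i)] $\E|\Lambda(q)|\le m^{\rho+o(1)}$.
\item[(ii)] If $x$ and $q$ have correlation at least $\alpha$, then $\Pr[h(x)\in\Lambda(q)]\ge0.99$.
\item[(iii)] If $x$ and $y$ have correlation at most $\beta$, then $\Pr[h(x)\in\Lambda(y)]\le m^{\rho-1+2\beta+o(1)}$ and $\Pr[h(x)=h(y)\ne0]\le m^{-1+2\beta+o(1)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) is the Gaussian tail bound. For (ii), we have $\Pr[h(x)=0]\le e^{-5}$. Given $h(x)=j\ne0$, the component of $g_j$ along $\hat x$ contributes at least $\alpha\zeta$ to $\langle g_j,\hat q\rangle$. The rest contributes a centered Gaussian of variance at most $1$, which is below $-3$ with probability less than $0.002$.

For (iii), let $a,b>0$. The variable $\langle g_j,a\hat x+b\hat y\rangle$ has variance at most $(1+\beta)(a^2+b^2)$. Hence
\[
\Pr\big[\langle g_j,\hat x\rangle\ge a,\ \langle g_j,\hat y\rangle\ge b\big]\le\exp\Big(-\frac{a^2+b^2}{2(1+\beta)}\Big).
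\]
Take $a=\zeta$ and either $b=\alpha\zeta-3$ or $b=\zeta$, and sum over $j$.
\end{proof}

\subsection{Distributed Search on Typical Data}

\begin{thm}\label{thm:upper1}
For every $c>1$ and $\epsilon>0$ there is a constant $A$ such that the following holds whenever $d\ge A\ln n$ and $\ell$ is an integer with $1\le\ell\le n/A$. There is a scheme with capacity $w=\ell(d+1)$ and redundancy $O(\log n)$ that is correct on a random data set with probability at least $0.99$. It makes at most $(n/\ell)^{\rho+\epsilon}$ calls, in one round, and each call returns one bit.
\end{thm}
\begin{proof}
Choose $\beta>0$ small enough that $(\rho+\beta)/(1-3\beta)<\rho+\epsilon$, and let $m=\lceil(n/\ell)^{1/(1-3\beta)}\rceil$. Machine $j\ge1$ stores the data points of bucket $j$ if there are at most $\ell$ of them, and stores nothing otherwise. By Lemma~\ref{lem:examples}(a), the redundancy is $O(\log n)$. The front end rejects if $|\Lambda(q)|>m^{\rho+\beta}$. Otherwise it asks each machine in $\Lambda(q)$ whether it holds a point within distance $r$ of $q$. There are no false positives.

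With probability at least $1-n^2e^{-\beta^2d/2}\ge0.99$, all pairs of data points have correlation at most $\beta$. Fix such a data set, and a query $q$ within distance $r$ of a data point $x$. By Lemma~\ref{lem:caps} and Markov's inequality, the probability that $\Lambda(q)$ is too long, or that $\ell$ other points share a nonzero bucket with $x$, is at most $m^{-\beta+o(1)}$. So for large $A$ the query is accepted with probability at least $0.9$.
\end{proof}

\subsection{Succinct Search on Worst-Case Data}

On an arbitrary data set, many points may be correlated with the query, and the buckets may be too full. Such points are compressible, however, and the bits saved pay for a separate index.

\begin{thm}\label{thm:upper2}
Fix $c>1$ and $0<\delta<1$, and let $d=w=\lceil n^\delta\rceil$. For all sufficiently large $n$ there is a cell-probe data structure with public random bits that stores every $n$-point subset of $\cube$ losslessly in $\OPT+O(d)$ bits, and solves $(c,r)$-NN on it with at most $n^{\rho+4\delta}$ probes.
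\end{thm}
\begin{proof}
Let $\ell=\lceil8/\delta^2\rceil$. While some $z\in\cube$ has correlation greater than $\delta$ with $\ell$ remaining data points, remove these $\ell$ points as a cluster with center $z$. Let $S_1$ be the set of removed points and $S_0$ the rest, with sizes $n_1$ and $n_0$.

\emph{The set $S_0$.} Take $m=n$, and order $\cube$ by bucket, breaking ties lexicographically. Store $S_0$ using Fact~\ref{fact:rank}. A query lists every bucket in $\Lambda(q)$, at a cost of $O(d)$ probes per bucket and per point. Fewer than $\ell$ points of $S_0$ have correlation greater than $\delta$ with $q$. So by Lemma~\ref{lem:caps} with $\beta=\delta$, the expected number of probes is at most $n^{\rho+3\delta+o(1)}$. We stop after $100$ times this bound. A point of $S_0$ within distance $r$ is then found with probability at least $0.98$.

\emph{The set $S_1$.} By Hoeffding's inequality, at most $2^de^{-\delta^2d/2}$ points have correlation greater than $\delta$ with a given center. We store each cluster as a record of fixed length, consisting of its center and the ranks of its members among these points. For large $d$, this takes
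\[
d+\ell\big(d-0.7\,\delta^2d+1\big)\le\ell\,(d-\delta^2d/2)
\]
bits. Any point of $S_1$ can be read with $O(1)$ probes.

Apply a public Johnson--Lindenstrauss projection \cite{JL} into $O(\log^3n)$ dimensions. With probability $1-o(1)$, it preserves the distances from a given query to all data points up to a factor $1\pm1/\log n$. Fix $1<c'<c$ with $\rho(c')\le\rho+\delta$. On the projected points of $S_1$, build the structure of Theorem~\ref{thm:alrw} with approximation factor $c'$ and radius $(1+1/\log n)r$. It occupies $n_1n^{o(1)}$ bits and makes at most $n^{\rho+\delta+o(1)}$ probes. If $S_1$ has a point within distance $r$ of the query, the structure identifies one within distance $cr$ with probability at least $0.9-o(1)$.

\emph{Space.} Including a header with the sizes of the parts, the number of bits is at most
\[
\log\binom{2^d}{n_0}+n_1\big(d-\delta^2d/2+n^{o(1)}\big)+O(d).
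\]
On the other hand, $\OPT-\log\binom{2^d}{n_0}\ge n_1\log\frac{2^d-n}{n}\ge n_1(d-\log n-1)$. Since $d\ge n^\delta$, the total is at most $\OPT+O(d)$. A query searches both parts and checks the distance of any point that it reports.
\end{proof}

\begin{corol}\label{cor:exact}
For every $c>1$ and $0<\epsilon<\rho$, the following holds for every sufficiently small constant $\delta>0$ and all sufficiently large $n$. Let $d=w=\lceil n^\delta\rceil$ and $d^2\le R\le n^{1-\rho}$. Among cell-probe data structures with public random bits that store every $n$-point subset of $\cube$ losslessly in $\OPT+R$ bits, the least number of probes that suffices for $(c,r)$-NN lies between $n^{\rho-\epsilon}$ and $n^{\rho+\epsilon}$.
\end{corol}
\begin{proof}
Apply Corollary~\ref{cor:cell} with $\epsilon/2$, and take $\delta\le\epsilon/(4(A+1))$. Both terms of the minimum are then at least $n^{\rho-\epsilon}$. The upper bound is Theorem~\ref{thm:upper2}.
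\end{proof}

\section{Related Work}
\label{sec:rel}

Bahmani, Goel and Shinde \cite{BGS} analyzed the number of calls made by a distributed LSH table, and their question is our starting point. Gottesb\"uren et al.\ \cite{GDJL} give routing methods for balanced graph partitions, with guarantees of reaching an approximate neighbor. For the batch problem, Beame and Rashtchian \cite{BR} prove lower bounds for one-round similarity joins in which whole points are sent to machines.

Hashing with near-linear space was developed in \cite{Pan,Kap,Chr,ALRW}. Our hard instance and our use of hypercontractivity come from the lower bounds of \cite{PTW,ALRW}. In the cell-probe model, \cite{ALRW} proves tight space bounds for one probe, and for two probes with small cells. The bounds of \cite{PTW} weaken exponentially with the number of probes. That paper also proves a polynomial bound for dynamic structures in which no cell is read by many queries. We assume neither updates nor low contention, and limit the redundancy instead. By the result of McCauley \cite{McC}, the bound $n^{\rho-\epsilon}$ does not extend to space $n^{1+o(1)}$.

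Trade-offs between redundancy and probes are known for other problems, including polynomial evaluation \cite{GM}, permutations \cite{Gol} and Boolean matrix-vector products \cite{CKL}. The second term of Corollary~\ref{cor:cell} has the same form as the bound of \cite{GM}. Publishing frequently read cells is a standard step in this area; see, for example, \cite{PV}. Our decoupling step follows the pattern of weak regularity \cite{FK} and of presampling \cite{Unr}, except that we publish replies rather than whole cells. The fact that public discussion cannot increase $D(W)$ is familiar from secret key agreement \cite{CN}.

For non-adaptive functions in which every coordinate is rarely read, tail bounds like Lemma~\ref{lem:tail} were proved by Gavinsky et al.\ \cite{GLSS}. The adaptive bounds of Beck, Impagliazzo and Lovett \cite{BIL} and of Alekseev et al.\ \cite{AGM} depend polynomially on the depth. Lemma~\ref{lem:level1} is an entropy version of the level-one inequalities for decision trees \cite{OS,SS}. Discarding weight in order to pay for collisions is in the spirit of the deletion method \cite{JR}.

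\section{Conclusions}
\label{sec:conc}

We showed that the hashing exponent $(2c^2-1)/c^4$ governs the number of calls made by a near neighbor index with low redundancy and short replies, up to factors polynomial in the dimension. Neither coding nor adaptive search improves this exponent. For dimension and cell size a small power of $n$, it is also the exact cell-probe exponent of succinct search with $n^{1-\rho}$ spare bits.

Two questions remain open. The first is the amount of redundancy, between $n^{1-\rho}$ and $n^{1+o(1)}$, at which the cell-probe exponent begins to fall. The second is whether the distributed bound holds at the same redundancy when the machines may send arbitrarily long replies.

\end{document}
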